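# History Removes State Coverage from the Price of Data Corruption in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning (RL) with corrupted states and actions multiply the corruption rate by a coverage coefficient. They are therefore vacuous when a good policy visits states that are rare in the data. We show that this amplification can be removed when corruption strikes random time steps and the data are kept as trajectories. Suppose that each step is rewritten with probability at most $c$. Let $M$ and $\kappa$ bound the state density ratio and the one-step action ratio of a comparator policy. Learners that use only transition tuples lose a constant fraction of the horizon $H$ once $M\gtrsim c^{-2}$, even with infinite data. In contrast, we give an algorithm with general function approximation whose asymptotic loss is $O(c\kappa\Delta H)$ for every $M$, where $\Delta$ bounds the temporal-difference errors. This loss is minimax optimal. Reaching it requires a context of $(1+o(1))\log M/\log\frac{1-c}{c\kappa}$ steps and $M^{\alpha_*+o(1)}$ trajectories, where $\alpha_*>1$ solves
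$$(1-c)^{\alpha}c^{1-\alpha}+c^{\alpha}(1-c)^{1-\alpha}=\kappa^{\alpha}.$$
Each requirement has a matching upper bound. Against an attacker that sees the whole dataset in advance, the asymptotic loss grows by at most a factor $\log M$.

## 1 Introduction

Offline RL learns a policy from logged data, and logs contain errors. These errors are most dangerous when the policy we want visits states that the logging policy rarely reaches. An attacker can relabel a small fraction of the common states as rare ones, and the forged records then outnumber the genuine ones.

Yang et al. (2024) studied this problem by corrupting states, actions, rewards and next states at randomly chosen positions. Their guarantee for implicit Q-learning (IQL; Kostrikov et al., 2022) has a corruption term proportional to $\sqrt{M\zeta/N}$, where $M$ measures coverage and $\zeta/N$ is the average corruption level. Their algorithm RIQL found state corruption the hardest, and Decision Transformer outperformed it under random state corruption. They left two questions for future work: what happens when consecutive transitions share their states, and whether history can strengthen RIQL. Xu et al. (2025) gave further empirical evidence in favor of sequence models. Since the environment is Markov and the policy is deployed on clean states, it is not evident that history should offer any statistical advantage.

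We prove that it offers an unbounded advantage. First, the amplification by $M$ is unavoidable for methods based on transition tuples, including IQL and RIQL (Theorem 2). Second, a learner that reads about $\log M$ preceding steps removes $M$ from the corruption term entirely (Theorem 4). Only the one-step ratio $\kappa$ remains, whereas $M$ can be as large as $\kappa^{H-1}$. Third, the remaining loss, the context length and the exponent of $M$ in the sample size are all optimal (Theorems 2, 8 and 9).

The reason is that a state is cheap to forge, but the path leading to it is expensive. Each forged step costs the attacker a factor $c$ in probability, while each genuine step costs the logging policy only a factor $(1-c)/\kappa$. Our algorithm, History-Instrumented Pessimism (HIP), checks the Bellman equation on trajectories whose recent past follows such a path. The guarantees are statistical, and we do not claim that HIP is computationally efficient.

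## 2 Related Works

**Robust Offline RL.** Zhang et al. (2022) let an attacker choose an $\epsilon$ fraction of the tuples in a linear MDP. Their upper bounds depend on coverage, and they prove a lower bound $\Omega(dH\epsilon)$. Ye et al. (2023) treat general function approximation and Tran et al. (2026) treat sparse models, also with coverage-dependent guarantees. Those attackers choose which positions to corrupt. Ours acts at random positions, as in the benchmarks of Yang et al. (2024) and the label noise of Massart and Nédélec (2006). We store trajectories as Xu et al. (2025) do.

**Avoiding Amplification.** The closest results concern errors in the regression target. Amortila et al. (2024) remove the density ratio from the cost of $L_\infty$ misspecification. Maity and Mitra (2026) obtain a tabular bias bound free of visitation probabilities when rewards and next states are randomly corrupted. In both works the current state and action are recorded correctly. Theorem 2 shows that no such guarantee is possible from tuples without that assumption.

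**Tools.** We use the pessimism principle of Xie et al. (2021) and Bellman tests in the style of Zanette and Wainwright (2022). Past observations serve as instruments in partially observed RL (Tennenholtz et al., 2020; Uehara et al., 2023), and logarithmic windows appear in the filter stability theory of Golowich et al. (2023). These works assume a fixed observation channel, whereas our attacker adapts to the history. Our lower bounds analyze a change-detection statistic of the type introduced by Shiryaev (1963), and $\alpha_*$ is its tail exponent in the sense of Kesten (1973). Theorem 7 borrows the maximal-subset argument used for spread families (Alweiss et al., 2021).

## 3 Preliminaries

**Reinforcement Learning.** We consider an MDP with finite but arbitrarily large spaces $S$ and $A$, horizon $H$, a fixed initial state $s_1$, and rewards in $[0,1]$. All policies, including the learner's output, are Markov and may be randomized and time dependent. A policy $\pi$ has value $V^\pi$, action values $Q_h^\pi$ and state distributions $d_h^\pi$. We write $x_h=(s_h,a_h)$ and call $z_h=(s_h,a_h,r_h)$ a *record*.

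**Clean Data and Corrupted Data.** An unknown behavior policy $\mu$ generates a clean trajectory $z_1,\dots,z_H$. A *causal attack of rate $c$* then produces the *shown* records $\tilde z_1,\dots,\tilde z_H$. It chooses $\tilde z_h$ using $z_1,\dots,z_h$, the earlier shown records, and fresh randomness. Its only constraint is that $\tilde z_h=z_h$ with probability at least $1-c$, whatever those records are. The learner receives $N$ i.i.d. shown trajectories.

The model includes any attack that rewrites each state, action and reward at rate $c/3$ as a function of the current record. We use two immediate consequences of the definition.

- **(F1)** Given the whole clean trajectory and $\tilde z_{<i}$, the number of altered records in the next $k$ steps is stochastically dominated by $\mathrm{Bin}(k,c)$.
- **(F2)** Given $s_i$, or given $x_i$, the clean trajectory from step $i$ onward is independent of $(z_{<i},\tilde z_{<i})$.

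**Notation.** $\mathbb E$ refers to the data, $\hat{\mathbb E}$ to the sample average, and $\mathbb E^\pi$ to running $\pi$. Throughout, $c>0$, $\kappa>1$ and $c\kappa\le1/8$. Put
$$\beta=\frac{c\kappa}{1-c}\le\frac17,\qquad \psi(\alpha)=\frac{(1-c)^{\alpha}c^{1-\alpha}+c^{\alpha}(1-c)^{1-\alpha}}{\kappa^{\alpha}}.$$
The function $\psi$ is convex, satisfies $\psi(1)=1/\kappa<1$, and tends to infinity. Hence there is a unique $\alpha_*>1$ with $\psi(\alpha_*)=1$. Dropping the second summand shows that $\alpha_*<\log(1/c)/\log(1/\beta)$, so $\alpha_*\to1$ as $c\to0$. For $c=0.01$ and $\kappa=2$, $\alpha_*\approx1.18$.

The symbols $C$ and $\lesssim$ involve only absolute constants. The letter $K$ denotes constants that depend only on $(c,\kappa,\alpha)$.

## 4 Offline RL under Trajectory Corruption

We first show that short windows of data are insufficient, and then state the guarantee that longer windows provide.

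**Assumption 1 (Coverage).** The comparator $\pi$ satisfies $d_h^\pi(s)\le M d_h^\mu(s)$ and $\pi_h(a\mid s)\le\kappa\mu_h(a\mid s)$ for all $h,s,a$.

Weighted imitation targets such policies. If $\pi\propto w\mu$ with weights in $[w_-,w_+]$, then $\kappa=w_+/w_-$ works at every horizon, while $M$ may grow exponentially with $H$.

### 4.1 Short Windows Fail

**Theorem 2 (Context lower bound).** Let $\kappa\ge2$ and $L\ge0$, and let $H\ge4\max\{L+2,\log_2M\}$ be divisible by 4. Suppose that
$$M\beta^L\ge C(L+2)^4/c^2.$$
There are two instances satisfying Assumption 1, each with a causal attack of rate $c$, in which every window of $L+2$ consecutive shown records has the same law. A learner given these laws, or independent samples from them, has expected loss $V^\pi-V^{\hat\pi}$ at least $H/8$ on one instance.

See Appendix A.4 for the proof. The instances have two states, two actions, known deterministic dynamics and a known behavior policy. The case $L=0$ covers every population objective defined on tuples $(s,a,r,s')$. In particular, no choice of robust loss or ensemble overcomes it.

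### 4.2 Theoretical Analysis

Let $\Pi$ be a finite policy class. For each $\pi'\in\Pi$, let $\mathcal F_{\pi'}$ be a finite class of critics $f=(f_1,\dots,f_H)$, with $f_{H+1}=0$. Write $|\mathcal F|=\sum_{\pi'}|\mathcal F_{\pi'}|$. The temporal-difference (TD) error and Bellman error of a pair $(\pi',f)$ are
$$D_h=r_h+f_{h+1}(s_{h+1},\pi')-f_h(x_h),\qquad e_h(x)=\mathbb E[D_h\mid x_h=x],$$
where $f_h(s,\pi')=\sum_a\pi'_h(a\mid s)f_h(s,a)$.

For the comparator $\pi$, a critic $f\in\mathcal F_\pi$, and a step $h$ with $p=\mathbb E^\pi[e_h(x_h)]>0$, define the *witness sets*
$$G_i=\big\{x:\ \mathbb E^\pi[e_h(x_h)\mid x_i=x]\ge\theta_{h-i}\big\}\quad(i\le h),\qquad \theta_k=\frac p2\cdot\frac{k+1}{k+2}.\tag{1}$$
Expectations given $x_i=x$ are defined for every $x$ through the transition kernels.

**Assumption 3 (Function classes).** For known $\Delta\ge1$ and $\eta\in[0,\Delta]$, the following hold.

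1. $\pi\in\Pi$, and every $\mathcal F_{\pi'}$ contains an $f$ with $\max_h\|f_h-Q_h^{\pi'}\|_\infty\le\eta$.
2. $|D_h|\le\Delta$ almost surely on clean data, for all $\pi'\in\Pi$, $f\in\mathcal F_{\pi'}$ and $h$.
3. A known finite family $\mathcal G$ of subsets of $S\times A$ contains the witness sets.

The choice $\Delta=H$ is valid whenever $f_h\in[0,H-h+1]$. In a tabular MDP, $\mathcal G$ can consist of all subsets. In a linear MDP with linear critics, halfspaces suffice. If the MDP lies in a known finite class $\mathcal M$, no further representation assumption is needed: take the action values and witness sets of all its members. Then $\eta=0$ and $\log(|\mathcal F||\mathcal G|)\lesssim\log(H|\Pi||\mathcal M|)$.

**Theorem 4 (Robustness of HIP).** Suppose that Assumptions 1 and 3 hold, and let $\iota=\log(2H|\mathcal F||\mathcal G|/\delta)$. Under any causal attack of rate $c$, with probability at least $1-\delta$, the output of HIP with context length $L$ satisfies the following.

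(a) For every $\alpha>\alpha_*$, if $L\ge K\log(2M)$, then
$$V^\pi-V^{\hat\pi}\le C(c\Delta+\eta)\kappa H+K\Delta H\sqrt{\frac{M^{\alpha}\iota}{N}}.$$

(b) For every $L\ge0$,
$$V^\pi-V^{\hat\pi}\lesssim(c\Delta+\eta)\kappa(1+M\beta^L)H+\kappa\Delta H\sqrt{\frac{(1+M\beta^L)\,M\,\big(\frac{\kappa}{1-c}\big)^L(L+1)\,\iota}{N}}.$$

The proof is in Appendix A.2. In (a), the corruption term does not involve $M$, the number of states, or the sizes of the classes. By (b), a context of $\lceil\log M/\log(1/\beta)\rceil$ steps already achieves this corruption term.

The instances of Theorem 2 satisfy Assumption 3 with $\Delta=1$ and $\eta=0$. On them, HIP asymptotically loses $O(c\kappa H)$, while a context shorter by $O(\log\log M)$ steps loses $H/8$ for fixed $c$ and $\kappa$. Thus $\log M/\log(1/\beta)$ is the critical context length, including its leading constant, whenever $c\kappa$ is below an absolute constant.

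## 5 History-Instrumented Pessimism

HIP has two ingredients. Witness sets describe the paths leading to a critic's errors, and instruments select the trajectories that appear to follow those paths.

To avoid boundary cases, we prepend uncorrupted dummy steps $i\le0$ with a single state and action. The dummy pair belongs to every witness set at those steps, because its conditional expectation in (1) equals $p$.

### 5.1 Witness Sets

Fix $f\in\mathcal F_\pi$ and $h$ with $p>0$, and put
$$\Phi_i=e_h(x_h)\prod_{l=i}^h\mathbf 1\{x_l\in G_l\}\ \ge0.$$

**Lemma 5.** For $k\ge0$, $i=h-k$ and every $x\in G_i$,
$$\mathbb E[\Phi_i\mid x_i=x]\ge\frac{p\,\kappa^{-k}}{2(k+1)(k+2)},\qquad \mathbb E[\Phi_i]\ge\frac{p}{2M\kappa^{k+1}}.$$

So a genuine visit to a witness set has a substantial chance of continuing through all the later ones. This is why the thresholds in (1) decrease as step $h$ approaches.

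### 5.2 Boosting Coverage with Instruments

An *instrument* $W$ of length $\ell$ at step $h$ is specified by sets $G_{h-\ell},\dots,G_{h-1}\in\mathcal G$, a partition of these steps into consecutive blocks, and an integer allowance for each block. Step $i\ge1$ is a *miss* if $\tilde x_i\notin G_i$. Dummy steps are never misses. A block *passes* if its number of misses is at most its allowance, and $W$ is the indicator that every block passes.

An instrument depends only on $\tilde z_{<h}$. Conditioning on $W=1$ therefore leaves the corruption rate at steps $h$ and $h+1$ at most $c$. It can nevertheless improve coverage greatly. For an instrument built from the witness sets, define
$$m=\mathbb E[W],\qquad n=\mathbb E\big[W\,e_h(x_h)\mathbf 1\{x_h\in G_h\}\big].$$

**Lemma 6 (Coverage boosting).** Under every causal attack of rate $c$, the following hold.

(a) For every $\alpha>\alpha_*$, some such instrument of length at most $K\log(2M)$ satisfies
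$$m\le\frac{24\kappa\, n}{p},\qquad n\ge\frac{p}{KM^\alpha}.$$

(b) The instrument of length $L$ that allows no misses satisfies
$$m\le\frac{2\kappa(10+M\beta^L)\,n}{p},\qquad n\ge\frac{p}{2\kappa M}\Big(\frac{1-c}{\kappa}\Big)^L.$$

Both lemmas are proved in Appendix A.1. An error of size $p$ under $\pi$ may have size only $p/(\kappa M)$ in the full dataset. On the selected trajectories in (a), it has size $n/m\ge p/(24\kappa)$.

### 5.3 HIP Algorithm

Let $\tilde D_h$ be the TD error computed from the shown records and clipped to $[-\Delta,\Delta]$. Clipping plays the role of the Huber loss in RIQL. Define
$$\lambda_\ell=\frac1N\log\frac{H|\mathcal F|(8|\mathcal G|)^{\ell+1}}{\delta},\qquad \tau_\ell(u)=(4c\Delta+2\eta)u+\Delta\big(\sqrt{2u\lambda_\ell}+2\lambda_\ell\big).$$

1. Keep a critic $f\in\mathcal F_{\pi'}$ if, for all $h$, all $G\in\mathcal G$, and all instruments $W$ of length $\ell\le L$ at step $h$,
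$$\hat{\mathbb E}\big[W\,\mathbf 1\{\tilde x_h\in G\}\,\tilde D_h\big]\le\tau_\ell\big(2\hat{\mathbb E}[W]+4\lambda_\ell\big).\tag{2}$$
2. Let $\hat V^{\pi'}$ be the minimum of $f_1(s_1,\pi')$ over the kept critics, or $-\infty$ if none is kept.
3. Output $\hat\pi\in\arg\max_{\pi'\in\Pi}\hat V^{\pi'}$.

HIP needs neither $\mu$ nor a model of the attack. The bound in Theorem 4(a) does not deteriorate as $L$ grows, so $L$ may be chosen generously.

### 5.4 Attackers That See the Future

In an *omniscient attack*, each record is *exposed* with probability $c$, independently of the other records and of the clean data. The attacker sees the entire dataset and all exposures, and then rewrites the exposed records arbitrarily. It can now forge histories selectively for trajectories with lucky futures. Wider tolerances handle this.

**Theorem 7 (Omniscient attacks).** Under Assumptions 1 and 3, a variant of HIP that is given $M$ satisfies, with probability at least $1-\delta$ under any omniscient attack,
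$$V^\pi-V^{\hat\pi}\lesssim\big(c\kappa\Delta\log(2M)+\eta\big)H+\kappa\Delta H\sqrt{\frac{M^{1+\log_2\kappa}\log(2M)\,\iota}{N}}.$$

The variant and its proof are in Appendix A.3. Randomness of the positions is essential. In the instances of Theorem 2, an attacker that chooses positions can erase all informative records by rewriting an expected $O(1/M)$ fraction of the data.

## 6 Optimality

The following results hold for every learner, even one that uses entire trajectories. All instances satisfy Assumptions 1 and 3 with $\eta=0$, $|\mathcal F|\le4$ and $|\mathcal G|\le64$. All attacks are causal with rate $c$.

**Theorem 8 (The corruption term is optimal).** Let $\kappa\ge3$, let $H$ be even, and let $2\le\Delta\le H/2$ and $M\ge\max\{\kappa,\Delta\}$. For every $N$, every learner has expected loss at least $\frac{H}{60}\min\{1,c\kappa\Delta\}$ on one of two instances.

**Theorem 9 (The exponent is optimal).** Let $M\ge\kappa\ge2$ and $1\le\alpha<\alpha_*$, and let $H\ge2\alpha\log_2M$ be even. If $N\le M^\alpha/(KH)$, every learner has expected loss at least $H/16$ on one of two instances with $\Delta=1$.

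See Appendices A.5 and A.4, respectively. By Theorems 4 and 8, the asymptotic minimax loss is $\Theta(H\min\{1,c\kappa\Delta\})$. By Theorems 4 and 9 with $H=\Theta(\log M)$, attaining it for small $c\kappa$ takes $M^{\alpha_*+o(1)}$ trajectories.

## 7 Conclusion

When corruption strikes random steps, poor state coverage creates a permanent loss for learners that see only tuples. For learners that use history, it creates only a polynomial cost in samples. We determined the optimal loss, the critical context length and the exponent of that cost.

We do not know whether HIP's guarantee can be attained efficiently, or whether any dependence on $M$ is necessary in the corruption term of Theorem 7. Our constants are also too large to give a numerical guarantee at the 30% corruption rate used in benchmarks.

## A Theoretical Analysis

### A.1 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Let $\sigma$ be the first $l\in[i,h]$ with $x_l\notin G_l$, or $\infty$ if there is none. Then
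$$\Phi_i=e_h(x_h)-\sum_{l=i}^he_h(x_h)\mathbf 1\{\sigma=l\}.$$
The Markov property and (1) give
$$\mathbb E^\pi\big[e_h(x_h)\mathbf 1\{\sigma=l\}\mid x_i\big]\le\theta_{h-l}\,\mathbb P^\pi(\sigma=l\mid x_i).$$
All thresholds are at most $p/2$, so $\mathbb E^\pi[\Phi_i]\ge p/2$. If $x_i\in G_i$, then $\sigma>i$, and with $\theta_{-1}=0$,
$$\mathbb E^\pi[\Phi_i\mid x_i]\ge\theta_k-\theta_{k-1}=\frac{p}{2(k+1)(k+2)}.$$
Since $\Phi_i\ge0$, replacing $\pi$ by $\mu$ loses at most a factor $\kappa$ per action. Replacing $d_i^\pi$ by $d_i^\mu$ loses at most a factor $M$. The conditional bound involves $k$ actions and the unconditional bound involves $k+1$. ∎

*Proof of Lemma 6.* Consider any instrument built from the witness sets. Number its blocks $t=1,\dots,T$ backward from step $h-1$. Let block $t$ have length $k_t$ and allowance $j_t$, and put
$$L_t=\sum_{u\le t}k_u,\quad \varphi_t=\mathbb P\big(\mathrm{Bin}(k_t,c)\ge k_t-j_t\big),\quad g_t=\kappa^{-k_t}\,\mathbb P\big(\mathrm{Bin}(k_t,c)\le j_t\big),\quad \rho_t=\prod_{u\le t}\frac{\varphi_u}{g_u}.$$

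**Genuine Mass.** If $\Phi_{h-L_T}>0$ and each block has at most $j_t$ altered records, then $W=1$ and $\Phi_h=\Phi_{h-L_T}$. Since $n=\mathbb E[W\Phi_h]$, (F1) and Lemma 5 give
$$n\ge\frac{p}{2\kappa M}\prod_{t\le T}g_t.\tag{3}$$

**Total Mass.** Call step $i$ *genuine* if $x_i\in G_i$. A block without genuine steps passes only if at least $k_t-j_t$ of its records are altered. By (F1) and (3), trajectories with no genuine step in the window contribute at most
$$\prod_{t\le T}\varphi_t\le\frac{2\kappa M\rho_T\,n}{p}$$
to $m$.

Now fix a step $i$ in block $t$. Let $E_i$ be the event that $i$ is genuine, all blocks earlier in time pass, and block $t$ has at most $j_t$ misses before step $i$. This event is determined by $(\tilde z_{<i},x_i)$. By (F1), trajectories whose last genuine step in the window is $i$ contribute at most
$$\mathbb P(E_i)\prod_{u<t}\varphi_u$$
to $m$.

To bound $\mathbb P(E_i)$, suppose that $E_i$ holds and $\Phi_i>0$. Suppose also that block $t$ is unaltered from step $i$ onward, and that each block $u<t$ has at most $j_u$ altered records. Then $W=1$ and $\Phi_h=\Phi_i$. By (F1), (F2) and Lemma 5 with $h-i\le L_t$,
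$$n\ge\mathbb P(E_i)\Big(\frac{1-c}{\kappa}\Big)^{k_t}\frac{p}{2(L_t+1)(L_t+2)}\prod_{u<t}g_u.$$
Summing the contributions over $i$ gives
$$m\le\frac{2n}{p}\Big[\kappa M\rho_T+\sum_{t=1}^T\rho_{t-1}\,k_t\Big(\frac{\kappa}{1-c}\Big)^{k_t}(L_t+1)(L_t+2)\Big].\tag{4}$$

**Part (b).** Take $L$ blocks with $k_t=1$ and $j_t=0$. Then $g_t=(1-c)/\kappa$ and $\rho_t=\beta^t$. The sum in (4) is at most
$$\frac{8\kappa}{7}\sum_{t\ge1}7^{-(t-1)}(t+1)(t+2)<10\kappa.\tag{5}$$
Equations (3) and (4) prove (b).

**Part (a).** For a block of length $k$ and allowance $j$, put
$$P_j=\binom kjc^{k-j}(1-c)^j,\qquad y_j=\kappa^{-k}\Big(\frac{1-c}{c}\Big)^{k-2j}.$$
Its parameters are $\varphi=\sum_{i\le j}P_i$ and $g=\sum_{i\le j}P_iy_i$. Since $y_i$ decreases in $i$, we have $g/\varphi\ge y_j$. Hence $\varphi(g/\varphi)^\alpha\ge P_jy_j^\alpha$.

The binomial theorem gives $\sum_{j=0}^kP_jy_j^\alpha=\psi(\alpha)^k$. As $\psi(\alpha)>1$, this exceeds $k+1$ for some $k$. We can therefore fix $k$ and $j$, depending only on $(c,\kappa,\alpha)$, such that $\varphi(g/\varphi)^\alpha>1$. Since $\varphi\le1$, it follows that
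$$g>\varphi,\qquad g\ge(\varphi/g)^{\alpha-1}.$$

Use $T_0$ blocks as in (b) next to step $h$. Precede them by $R=\lceil\log M/\log(g/\varphi)\rceil$ blocks of type $(k,j)$. Then $M\rho_T\le1$. The long blocks contribute at most
$$\beta^{T_0}\,k\Big(\frac{\kappa}{1-c}\Big)^k\sum_{r\ge1}(\varphi/g)^{r-1}(T_0+rk+2)^2$$
to the sum in (4). This tends to zero as $T_0\to\infty$, so we fix $T_0$, independently of $M$, to make it at most $\kappa$. Together with (5), we obtain
$$m\le\frac{2n}{p}(\kappa+10\kappa+\kappa)=\frac{24\kappa n}{p}.$$
Finally,
$$g^R\ge(\varphi/g)^{R(\alpha-1)}\ge\Big(\frac{\varphi}{gM}\Big)^{\alpha-1},$$
so (3) gives $n\ge p/(KM^\alpha)$. The length is $T_0+Rk\le K\log(2M)$. ∎

### A.2 Proof of Theorem 4

**Concentration.** We use Bernstein's inequality in two forms, each failing with probability at most $2e^{-N\lambda}$. If $|X|\le\Delta$ and $\mathbb E X^2\le\Delta^2m$, then
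$$|\hat{\mathbb E}X-\mathbb EX|\le\Delta\big(\sqrt{2m\lambda}+2\lambda\big).\tag{6}$$
If $W$ is an indicator with mean $m$, then $|\hat{\mathbb E}W-m|\le\sqrt{2m\lambda}+\lambda\le m/2+2\lambda$, and therefore
$$m\le2\hat{\mathbb E}W+4\lambda\le3m+8\lambda.\tag{7}$$

Apply these to every test (2), with $X=W\mathbf 1\{\tilde x_h\in G\}\tilde D_h$, $m=\mathbb EW$ and $\lambda=\lambda_\ell$. There are at most $2^\ell$ partitions, each with at most $\prod_t(k_t+1)\le2^\ell$ choices of allowances. So there are at most $H|\mathcal F|4^\ell|\mathcal G|^{\ell+1}$ tests of length $\ell$. The total failure probability is at most $\delta\sum_{\ell\ge0}2^{-(\ell+1)}=\delta$. We work on the event that no inequality fails.

**Corruption Error.** Given the clean trajectory and $\tilde z_{<h}$, one of the records $h$ and $h+1$ is altered with probability at most $2c$. An alteration changes $X$ by at most $2\Delta W$. Clipping does not affect clean TD errors, and by (F2),
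$$\mathbb E\big[W\mathbf 1\{x_h\in G\}D_h\big]=\mathbb E\big[W\mathbf 1\{x_h\in G\}e_h(x_h)\big]=:n.$$
Consequently,
$$|\hat{\mathbb E}X-n|\le4c\Delta m+\Delta\big(\sqrt{2m\lambda}+2\lambda\big).\tag{8}$$

**Pessimism.** A critic within $\eta$ of $Q^{\pi'}$ has $|e_h|\le2\eta$. By (7) and (8), it passes every test. Hence $\hat V^{\pi'}\le V^{\pi'}+\eta$ for all $\pi'\in\Pi$. Let $f\in\mathcal F_\pi$ attain $\hat V^\pi$. Telescoping its TD errors gives
$$V^\pi-V^{\hat\pi}\le\eta+V^\pi-f_1(s_1,\pi)=\eta+\sum_{h=1}^H\mathbb E^\pi[e_h(x_h)].\tag{9}$$

**Putting Together.** Fix $h$ with $p=\mathbb E^\pi[e_h(x_h)]>0$. Every trajectory of $\pi$ is possible under $\mu$, so $p\le\Delta$. Suppose that an instrument of length $\ell\le L$ satisfies $m\le\Gamma n/p$ and $n\ge p/M'$, with $\Gamma\ge1$. The critic $f$ passes the test with this instrument and $G=G_h$. By (2), (7) and (8),
$$n\le2\tau_\ell(3m+8\lambda_\ell)\lesssim(c\Delta+\eta)m+\Delta\sqrt{m\lambda_\ell}+\Delta\lambda_\ell.$$
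Multiplying by $p/n$ yields
$$p\lesssim(c\Delta+\eta)\Gamma+\Delta\sqrt{\Gamma M'\lambda_\ell}+\Delta M'\lambda_\ell.$$
The last term can be dropped. If $M'\lambda_\ell\le1$, the middle term dominates it. Otherwise the middle term is at least $\Delta\ge p$.

Note that $\lambda_\ell\lesssim(\ell+1)\iota/N$. Lemma 6(b) and (9) now prove part (b). For part (a), apply Lemma 6(a) with exponent $\alpha'=(\alpha+\alpha_*)/2$, and use $M^{\alpha'}\log(2M)\le KM^\alpha$. ∎

### A.3 Proof of Theorem 7

Let $L=\lceil\log_2M\rceil$ and $\lambda=\lambda_{L+1}$. We may assume $c\kappa(L+2)\le1/2$, since otherwise the claim follows from the trivial bound $H$.

**The Tests.** A test consists of a step $h$, a set $I$ with $h\in I\subseteq\{h-L,\dots,h\}$, and sets $G_i\in\mathcal G$ for $i\in I$. Membership conditions at dummy steps always hold. For $J\subseteq I$, define
$$m(J)=\mathbb P(x_i\in G_i\ \forall i\in J),\qquad U(J)=4\,\hat{\mathbb E}\,\mathbf 1\{\tilde x_i\in G_i\ \forall i\in J\}+8\lambda.$$
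Also put
$$X=\mathbf 1\{\tilde x_i\in G_i\ \forall i\in I\}\,\tilde D_h,\qquad n(I)=\mathbb E\big[\mathbf 1\{x_i\in G_i\ \forall i\in I\}\,e_h(x_h)\big],$$
$$Z=\sum_{\emptyset\ne B\subseteq I\cup\{h+1\}}c^{|B|}\,U(I\setminus B),\qquad \tau=\Delta\big(3Z+\sqrt{2U(I)\lambda}+6\lambda\big).$$
The variant replaces (2) by the condition $\hat{\mathbb E}X\le\tau+2\eta U(I)$.

**Validity.** The indicator in $U(J)$ is at least the indicator that every $i\in J$ is unexposed and has $x_i\in G_i$. That indicator has mean at least $(1-c)^{|J|}m(J)\ge m(J)/2$. It is at most the indicator that every $i\in J$ is exposed or has $x_i\in G_i$. These two bounds are i.i.d. across trajectories and do not depend on the attacker. By (7),
$$m(J)\le U(J)\le6\sum_{B\subseteq J}c^{|B|}m(J\setminus B)+16\lambda.\tag{10}$$

Let $X^\circ$ be $X$ evaluated on clean data, so that $\mathbb EX^\circ=n(I)$. Let $Y$ indicate that some step of $I\cup\{h+1\}$ is exposed and that $x_i\in G_i$ for every unexposed $i\in I$. Then $|X-X^\circ|\le2\Delta Y$. Summing over the exposed set and using (10) gives $\mathbb EY\le Z$. Applying (6) to $X^\circ$ and (7) to $Y$, we obtain
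$$|\hat{\mathbb E}X-n(I)|\le\tau.$$

There are at most $H|\mathcal F|(2|\mathcal G|)^{L+1}$ tests, each using at most $2^{L+3}$ concentration inequalities. All of them hold with probability at least $1-\delta$. On this event the accurate critics pass, so (9) holds. Moreover, every kept critic satisfies
$$n(I)\le2\tau+2\eta U(I).\tag{11}$$

**Choosing the Test.** Fix the critic in (9) and a step with $p>0$, and use its witness sets. Choose $I$ to maximize $(2\kappa)^{|I|}n(I)$, and set $m_0=n(I)/p$. Comparing with the full window and applying Lemma 5 gives
$$(2\kappa)^{|I|}m_0\ge\frac{(2\kappa)^{L+1}}{2M\kappa^{L+1}}\ge1,\qquad m_0\ge\frac1{2M\kappa^{L+1}}.\tag{12}$$
We claim that
$$m(J)\le6(2\kappa)^{|I|-|J|}m_0\qquad\text{for all }J\subseteq I.\tag{13}$$
For $J=\emptyset$, this follows from (12). Otherwise let $\max J=h-k$ and $\bar J=J\cup\{h-k+1,\dots,h\}$. Lemma 5 and the maximality of $I$ give
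$$\frac{m(J)\,p\,\kappa^{-k}}{2(k+1)(k+2)}\le n(\bar J)\le(2\kappa)^{|I|-|J|-k}\,n(I).$$
Since $2(k+1)(k+2)2^{-k}\le6$, the claim follows.

**Putting Together.** We have $(1+2c\kappa)^{L+2}-1\lesssim c\kappa(L+2)\le1/2$. Hence (10) and (13) imply
$$U(I\setminus B)\lesssim(2\kappa)^{|B|}(m_0+\lambda),\qquad Z\lesssim c\kappa(L+2)(m_0+\lambda).$$
Substituting into (11) and dividing by $m_0$ gives
$$p\lesssim c\kappa(L+2)\Delta+\eta+\Delta\sqrt{\lambda/m_0}+\Delta\lambda/m_0.$$
The last term can be dropped as in Appendix A.2. By (12), $1/m_0\le2\kappa^2M^{1+\log_2\kappa}$. Summing in (9) completes the proof. ∎

### A.4 Proofs of Theorems 2 and 9

**The Instances.** Let $S=A=\{0,1\}$, $s_1=1$ and $s_{h+1}=a_h$. The behavior policy has $\mu(1\mid1)=1/\kappa$ and $\mu(1\mid0)=1/M$. Both theorems have $M\ge\kappa\ge2$. In instance $j\in\{0,1\}$, every reward is $1/2$, except that $r_h(1,1)=j$ for $h>H/2$.

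The comparators are $\pi^1(s)=s$ and $\pi^0(s)=0$. Assumption 1 holds because $d_h^\mu(1)\ge1/M$ for all $h$, $d_h^\mu(0)\ge1/2$ for $h\ge2$, and $\mu(0\mid s)\ge1/2$. Give each policy its action values in the two instances as critics, and let $\mathcal G$ contain all subsets. Each TD error is a difference of two rewards, so Assumption 3 holds with $\Delta=1$.

Suppose that a policy visits $(1,1)$ an expected $v\in[0,H/2]$ times after step $H/2$. Its losses in the two instances are $v/2$ and $H/4-v/2$. If the learner's inputs have total variation distance $\mathrm{TV}$, its larger expected loss is therefore at least
$$\frac H8(1-\mathrm{TV}).\tag{14}$$

**Masking.** Call $o=(0,0,\tfrac12)$ the *default* record. The five other records we use are the *entry* $(0,1,\tfrac12)$, the *exit* $(1,0,\tfrac12)$, and the *stays* $(1,1,r)$ with $r\in\{0,\tfrac12,1\}$.

Fix $0<\epsilon\le1/5$. For a string $w$ of shown records, define a law $\nu(\cdot\mid w)$ as follows:

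- the default has mass $1-c$;
- the most recent stay in $w$, or $(1,1,\tfrac12)$ if there is none, has mass $c(1-4\epsilon)$;
- each of the other four records has mass $c\epsilon$.

This law is the same in both instances.

Let $w$ be a suffix of the shown past and let $b(z)=\mathbb P(z_h=z\mid w)$. When $1-b(o)\le c\epsilon$, the attacker can *mask* step $h$ by the following rule. A record $z\ne o$ is replaced by $o$ with probability $c$ and otherwise kept. The record $o$ is replaced by each $z\ne o$ with probability
$$\frac{\nu(z\mid w)-(1-c)b(z)}{b(o)}.$$
These numbers are nonnegative. Their sum is $[c-(1-c)(1-b(o))]/b(o)$, which is at most $c$ because $c\le1/2$. Thus the rule is causal with rate $c$, and $\tilde z_h$ has conditional law $\nu(\cdot\mid w)$.

Writing $u_h=\mathbb P(s_h=1\mid w)$, we see that masking is possible whenever
$$u_h+1/M\le c\epsilon.\tag{15}$$

**Bounding the Posterior.** Let $w=(w_{i_0},\dots,w_{h-1})$. Suppose that each step $l\in[i_0,h-1]$ was masked using a suffix that contains $w_{<l}$. Define
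$$A_l=\frac{c}{\kappa(1-c)}\ \text{ if }w_l=o,\qquad A_l=\frac{1}{\beta(1-4\epsilon)}\ \text{ otherwise}.$$
We claim that
$$u_h\le\frac{\Sigma_h}{Mc\epsilon^3}+\frac{\mathbb P(s_{i_0}=1)}{\epsilon^2}\prod_{l=i_0}^{h-1}A_l,\qquad \Sigma_h=\sum_{i=i_0}^{h-1}\ \prod_{l=i+1}^{h-1}A_l.\tag{16}$$

If $s_h=1$, then either the clean records in the window are all stays, or there is an entry at some step $i$ followed only by stays. The joint probability of $w$ and the latter event is at most
$$\frac{\mathbb P(w_{<i})}{M}\prod_{l=i+1}^{h-1}\frac{\chi_l}{\kappa}.$$
Here $\chi_l=c$ if $w_l=o$, $\chi_l=1-c$ if $w_l$ is the true stay record for step $l$, and $\chi_l=0$ otherwise.

On the other hand, $\mathbb P(w_l\mid w_{<l})$ equals $1-c$ if $w_l=o$. It equals $c(1-4\epsilon)$ if $w_l$ repeats the last stay in $w_{<l}$, and it is always at least $c\epsilon$. When the product of the $\chi_l$ is nonzero, at most two stays after step $i$ fail to repeat the preceding stay: the first one, and the first one after $H/2$.

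Now divide by $\mathbb P(w)$. Step $i$ contributes at most $1/(Mc\epsilon)$. Each later step contributes at most $A_l$, apart from at most two extra factors $1/\epsilon$. Summing over $i$ gives the first term of (16). The case of all stays gives the second term in the same way.

**Proof of Theorem 2.** Set $\epsilon=1/(8(L+2))$. Leave the steps $h\le H/4$ unchanged. Mask every later step, taking $w$ to start at $i_0=\max\{H/4+1,\,h-L-1\}$.

We check by induction on $h$ that this is possible. For $i>H/4$,
$$\mathbb P(s_i=1)\le2^{-(i-1)}+2/M\le3/M.$$
Also $(1-4\epsilon)^{L+1}\ge1/2$ and $7\le1/\beta\le1/c$. So (16) gives
$$u_h+\frac1M\le\frac{4\beta^{-L}}{Mc\epsilon^3}+\frac{6\beta^{-L-1}}{M\epsilon^2}+\frac1M\le\frac{11\beta^{-L}}{Mc\epsilon^3}.$$
Condition (15) follows from the hypothesis with $C=11\cdot8^4$.

By a second induction, $(w,\tilde z_h)$ has the same law in both instances for every $h>H/4$. Indeed, $w$ is part of the previous window, and $\tilde z_h$ is drawn from the common law $\nu(\cdot\mid w)$. A window of $L+2$ records that starts at or before $H/4$ ends by $H/2$, and the instances and attacks coincide up to that step. All window laws therefore agree, and (14) gives the loss $H/8$. ∎

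**Proof of Theorem 9.** Let $A$ equal $1/(\beta(1-4\epsilon))$ with probability $c$, and $c/(\kappa(1-c))$ otherwise. As $\epsilon\to0$, we have $\mathbb EA^\alpha\to\psi(\alpha)<1$. Fix $\epsilon$ such that $\|A\|_\alpha<1$. We may assume $M\ge2/(c\epsilon)$, since otherwise a large $K$ forces $N=0$, and (14) applies with $\mathrm{TV}=0$.

Let $\sigma$ be the first step with $a_\sigma=0$. The attacker leaves all steps through $\sigma$ unchanged. Afterward it masks with $w$ equal to everything shown after $\sigma$, computing probabilities conditionally on $\sigma$. It stops permanently when
$$\Sigma_h>Mc^2\epsilon^4/2.$$
Since $s_{\sigma+1}=0$, the second term of (16) vanishes. Thus (15) holds until the attacker stops.

Call a shown trajectory *regular* if $\sigma\le H/2$ and the attacker never stops. Regularity depends only on the shown records. Each regular trajectory has the same probability in both instances: it consists of a common prefix followed by draws from $\nu$.

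If all records after $\sigma$ are drawn from $\nu$, the $A_l$ are independent copies of $A$. Minkowski's inequality then gives $\|\Sigma_h\|_\alpha\le1/(1-\|A\|_\alpha)$. By Markov's inequality and a union bound over $h$, the regular trajectories have total probability at least
$$1-\kappa^{-H/2}-H\Big(\frac{2}{Mc^2\epsilon^4(1-\|A\|_\alpha)}\Big)^{\alpha}\ge1-K'HM^{-\alpha},$$
where $K'$ depends only on $(c,\kappa,\alpha)$. The two datasets therefore satisfy $\mathrm{TV}\le NK'HM^{-\alpha}$, which is at most $1/2$ when $K\ge2K'$. Now (14) gives the loss $H/16$. ∎

### A.5 Proof of Theorem 8

**The Instances.** There are two states, *good* with reward 1 and *bad* with reward 0, and three actions $\{0,1,2\}$. The initial state is good. From the bad state, every action returns to good with probability $1/\Delta$. Put
$$\xi=c/4,\qquad q=\frac{\xi}{1/\kappa+\xi}\in\Big[\frac{c\kappa}5,\frac1{32}\Big].$$
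In instance $j\in\{1,2\}$, the good state behaves as follows.

| Action | Probability of moving to bad | Behavior probability |
|---|---|---|
| $j$ | $0$ | $1/\kappa$ |
| $3-j$ | $q$ | $1/\kappa+\xi$ |
| $0$ | $1$ | $1-2/\kappa-\xi\ge1/4$ |

The comparator $\pi^j$ plays $j$ in the good state. Both comparators and the behavior policy play 0 in the bad state. Assumption 1 holds because $d_h^\mu(\text{good})\ge\min\{2/\kappa,1/\Delta\}$.

Choose the function classes as in Appendix A.4. For either comparator in either instance, the gap $\gamma_h=V_h(\text{good})-V_h(\text{bad})$ satisfies
$$\gamma_h=1+(P-1/\Delta)\gamma_{h+1},\qquad P\in\{1,1-q\}.$$
Hence $0\le\gamma_h\le\Delta$, which bounds all TD errors by $\Delta$.

**The Attack.** In the good state, relabel action 0 as action $j$ with probability $\xi/\mu(0\mid\text{good})\le c$. Each of the actions 1 and 2 is then shown followed by good with probability $1/\kappa$, and followed by bad with probability $\xi$. The shown trajectories have the same Markov law in both instances, and so the learner's output has the same law.

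**The Loss.** Fix any policy. Let $b_h^j$ be its probability of being in the bad state at step $h$ of instance $j$. The sum of its two losses is $\mathcal L=\sum_h(b_h^1+b_h^2)$.

Let $t_h^j$ be its conditional probability of moving from good to bad at step $h$. Then $t_h^1+t_h^2\ge q$. Telescoping the value function of $\pi^j$ shows that its loss in instance $j$ also equals $\sum_h(1-b_h^j)\,t_h^j\,\gamma_{h+1}$, where
$$\gamma_{h+1}=\Delta\big(1-(1-1/\Delta)^{H-h}\big)\ge\Delta/2\qquad\text{for }h\le H/2.$$
Therefore
$$\mathcal L\ge\frac{q\Delta}{2}\sum_{h\le H/2}(1-b_h^1-b_h^2)\ge\frac{q\Delta}{2}\Big(\frac H2-\mathcal L\Big).$$
Rearranging gives
$$\mathcal L\ge\frac H6\min\{1,q\Delta\}\ge\frac H{30}\min\{1,c\kappa\Delta\}.$$
Averaging over the learner's output, one of the two expected losses is at least half of this quantity. ∎
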